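# Allocating Multiple Copies of a Fragmented File in an Arbitrary Network, Without Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two algorithms are presented for distributing multiple copies of a divisible file over an arbitrary network. Communication costs are assumed to be symmetric and to obey the triangle inequality, and records are accessed uniformly.

The first algorithm starts from any *plan* that specifies only how much each node stores and how much it reads from every other node. It produces an uncoded layout and a routing with exactly the planned storage and load at every node. Each node's communication cost grows by a factor of at most 3, simultaneously in the mean, in every $L_q$ norm and in the worst case. No smaller constant gives this simultaneous guarantee.

The second algorithm applies when nodes always read the nearest copy. By deleting copies alone, it keeps every load within a factor $1+\epsilon$ of its value under any given routing. The total communication cost grows by at most $1+1/\epsilon$, and its $q$th moment, for integer $q$, by at most $\epsilon^{-(2^q-1)}$ up to constant and logarithmic factors. This analysis is tight for the algorithm. Over all nearest-copy layouts, the best possible exponent is shown to be $\Theta(2^q)$.

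## 1. Introduction

A replicated file raises three questions: how much each node should store, which records it should store, and where each access should go. With a single copy only the first matters. Kurose and Simha [14] used this fact to optimize communication and queueing costs by exchanging marginal utilities, following Heal's planning procedure [11].

With several copies the questions interact, because two fragments are useful together only if they hold different records. Kurose and Simha therefore restricted the network to a virtual ring and laid the copies end to end. They asked for a less restrictive topology that would remain tractable, and for a way to choose the number of copies.

We show that, up to constant factors, no restriction on the topology is needed. Two results make this precise.

- **Amounts determine contents.** Any plan stated in amounts can be carried out with ordinary copies of records. Storage and load, and hence queueing delay, are reproduced exactly at every node. Every individual node's access distances grow by a factor of at most 3, as measured by any nondecreasing convex function (Theorem 1).
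- **Contents can replace routing.** Suppose nodes ignore congestion and read the nearest copy. Deleting copies then approximates any given routing, with a factor $1+\epsilon$ in each load and $1+1/\epsilon$ in total communication (Theorem 2). We also determine the behavior of the higher moments under this rule, and show that no layout does qualitatively better (Theorems 2–4).

None of these factors depends on the number of nodes. Together they reduce the multiple-copy problem to a convex program (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 present the algorithms, and Section 6 lists what remains open. Formal statements and proofs are in the appendix.

## 2. The File Allocation Problem

Classical formulations are surveyed in [8]. Coded storage over a network was studied by Naor and Roth [16] and Jiang and Bruck [12], and latency-optimal placement recently in [18]. Approximation algorithms for placing whole objects appear in [2], and with load constraints relaxed by constant factors in [10].

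Turning a plan into a layout amounts to randomly rounding the facility location linear program while preserving its opening probabilities. When loads are ignored, Byrka et al. [5] obtain a factor 2 for the mean cost. The rounding behind the recent $(1+2/e+\epsilon)$-approximation for $k$-median [17] also preserves these probabilities.

When loads must be preserved, a factor 2 for the *system-wide mean* can be derived by duality from the linear-cost facility location algorithm of Mahdian, Ye and Zhang [15]. That argument requires all nodes to trade distance against congestion at the same rate, so it does not protect individual nodes. To our knowledge, Theorem 1 is the first to combine exact storage and exact loads with a guarantee for each node. Its selection rule is the farthest-first rule of Ko and Rubenstein [13]. The new point is that the order of selection controls the loads. Our use of duality follows Carr and Vempala [7].

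The deletion rule is the simultaneous eating procedure of Bogomolnaia and Moulin [4], with records in the role of time. Caragiannis et al. [6] analyzed greedy assignment with extra capacity. Anari, Charikar and Ramakrishnan [1] bounded the mean cost of a truncated random greedy matching. Our bound $1+1/\epsilon$ is the fluid counterpart of theirs, and we claim no novelty for it in isolation. The analysis of higher moments and the lower bounds for arbitrary layouts are, to our knowledge, new. For users who do observe congestion, a comparable trade between capacity and cost is due to Roughgarden and Tardos [19].

## 3. Model Formulation

There are $N$ nodes. The file is the interval $[0,1)$ of records, which are accessed uniformly. We use the following terms.

- $c_{ij}$: the cost of an access between nodes $i$ and $j$. These costs form a metric.
- $\lambda_j$: the rate at which node $j$ generates accesses, with $\lambda=\sum_j\lambda_j>0$.
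- $x_i$: the fraction of the file stored at node $i$.
- $y_{ji}$: the fraction of node $j$'s accesses served at node $i$.
- $\ell_i=\sum_j\lambda_jy_{ji}$: the *load* of node $i$.
- $C_q=\sum_{j,i}\lambda_jy_{ji}c_{ji}^q$: the $q$th moment of the communication cost. $C_1$ is the usual total cost.

A *plan* is a pair $(x,y)$ with
$$0\le y_{ji}\le x_i\le 1,\qquad \sum_i y_{ji}=1\quad\text{for all } j. \tag{1}$$
A plan says nothing about contents. It could be carried out by erasure-coding each record, so that any pieces of total size one suffice to decode it.

A *layout* gives each record a nonempty set of nodes that hold it, its *copy set*. A *routing* tells each node which holder to use for each record. Both are constant on each of finitely many intervals. Different records may have different numbers of copies; the average is $\sum_i x_i$. Every routed layout defines a plan.

For *nearest-copy access*, each node has a fixed ranking of all nodes, consistent with $c$, and reads from the first holder in its ranking. Our upper bounds hold for all such rankings. Our examples specify how ties are broken.

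Let $\mu_i$ be the service rate of node $i$ and $g_i\ge0$ its unit storage cost. Let updates occur at rate $\nu\ge 0$ and be applied at every copy. Node $i$ then sees traffic $a_i=\ell_i+\nu x_i$, which must be below $\mu_i$. With M/M/1 delays weighted by $k\ge0$, the overall cost is
$$\mathrm{Cost}=\frac1\lambda\Big(C_1+k\sum_i\frac{a_i}{\mu_i-a_i}\Big)+\sum_i g_ix_i. \tag{2}$$
For a single copy and $\nu=g_i=0$, this is the objective of [14]. It is convex in $(x,y)$, and the constraints (1) are linear.

## 4. An Algorithm for Laying Out the File

### 4.1 Algorithmic Approach

The nodes choose their records one after another. Each chooses the records that are currently hardest for it to reach. A node therefore duplicates a record of a nearby predecessor only if, after its choice, the whole file is available nearby. In that case the duplication does little harm.

Any resulting change of route is toward a node no later in the order. Load can thus be steered by changing the order, and a suitable mixture of orders restores the planned loads.

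### 4.2 Algorithm Statement

The input is a plan $(x,y)$ and an order $\pi$ of the nodes.

1. *Selection.* Each node $i$ in turn finds, for every record, its distance to the nearest earlier holder ($\infty$ if there is none). It stores a set of measure $x_i$ on which this distance is largest.
2. *Marking.* Each node $j$ marks, at every node $i$, a set of measure $y_{ji}$ among the records stored there. It reads a marked record from the earliest node at which it marked it. Its other marks on that record are *spare*.
3. *Repair.* Node $j$'s marks have total measure 1, so its spare marks and its unmarked records have equal measure. It pairs them off in a measure-preserving way. An unmarked record paired with a spare mark at $i$ is read from its holder nearest to $i$, among $i$ and the predecessors of $i$.

Finally, the file is divided into at most $N$ blocks. Each block is treated as a whole file and laid out with its own order.

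### 4.3 Algorithm Properties

Theorem 1 shows that the blocks and orders can be chosen, in polynomial time, to reproduce the planned loads exactly. In this model, coding therefore saves nothing in storage or queueing, and at most a factor 3 in any node's communication.

The orders can also be chosen by feedback, as in Blackwell's approachability argument [3]. Use $T$ equal blocks, and let the nodes with the least accumulated excess load choose first. The load vector is then within $\lambda\sqrt{2/T}$ of the plan in Euclidean norm, for any $N$.

## 5. An Extension to Nearest-Copy Access

### 5.1 Motivation and Algorithm Statement

The routing above must be imposed on the nodes. If they simply read the nearest copy, the only way to relieve a node is to remove records from it. Its users then move to other nodes, which may become overloaded in turn, and each step of this cascade can double a distance.

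The following rule controls the cascade without prices or marginal utilities. Its input is a routed layout and a number $\epsilon>0$. It is applied separately to each *fragment*, meaning a maximal set of records with the same copy set.

1. *Initialization.* Each holder receives a quota of $1+\epsilon$ times its load on this fragment under the given routing.
2. *Iteration.* Sweep through the records in order. Charge all accesses to the current record to the nearest holders that are still active. A holder that reaches its quota becomes inactive and deletes the remaining records of the fragment.

The quotas add up to more than the total traffic, so some holder stays active. There are fewer than $N$ deactivations per fragment.

### 5.2 Algorithm Properties

The rule only deletes copies, so no cost that increases with the copy sets can rise. This includes storage and update costs. The loads respect the quotas by construction. Theorem 2 bounds the communication cost, for all integer moments at once, by comparing the cascade with a branching process.

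Theorem 3 shows that this analysis is tight. Theorem 4 shows that every nearest-copy layout, however much storage it uses, loses a power of $1/\epsilon$ in the worst case. This holds even on a line, and on trees the power must grow like $2^q$.

Theorem 5 applies both algorithms to a plan that minimizes (2). With imposed routing, the result is within a factor 3 of optimal. With nearest-copy access it is within $3(2-\rho)/(1-\rho)$, where $\rho$ is the largest utilization in the plan. The convex program also chooses the average number of copies.

## 6. Conclusions and Future Work

Multiple-copy allocation on any metric network can be planned in terms of amounts, and then carried out without coding and, given some spare capacity, without routing control. Several questions remain.

- We have not found the best exponent for nearest-copy layouts. For the mean cost it lies between $1/8$ and $1$.
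- The constant 3 is optimal for the simultaneous guarantee. A smaller constant may be possible for each node's mean cost alone.
- Our nearest-copy bounds are system-wide. They do not protect each node separately.
- We have not considered the cost of migrating records when the plan changes.

## 7. Appendix: Mathematical Derivations

Primed quantities refer to the layout being constructed, and unprimed quantities to the input. We begin with a single order.

**LEMMA 1:** For any plan and any order $\pi$, the algorithm of section 4.2 produces a routed layout with $x'=x$ and the following properties.

(a) For every node $j$ and every nondecreasing convex $\phi$,
$$\sum_i y'_{ji}\,\phi(c_{ji})\le\sum_i y_{ji}\,\phi(3c_{ji}). \tag{3}$$

(b) Its load vector $\ell^\pi$ satisfies $p\cdot\ell^\pi\le p\cdot\ell$ for every $p\in\mathbb R^N$ that is nondecreasing along $\pi$.

**PROOF:** Suppose $h$ precedes $i$ and both hold some record. Then every record is held within distance $c_{hi}$ of $i$, by $i$ or by a predecessor. Indeed, when $i$ made its choice, each record it declined was at least as near to it as the shared record.

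Fix $j$. Consider a record that it marked at $i_1,\dots,i_s$, listed in the order $\pi$, and put $d_t=c_{ji_t}$. The first mark serves an access at distance $d_1$. For $t\ge2$, apply the observation above to $i_{t-1}$ and $i_t$. The record paired with the $t$th mark has a holder, no later than $i_t$, within $d_{t-1}+d_t$ of $i_t$. It is therefore read at distance at most $2d_t+d_{t-1}$.

In particular every record is held somewhere, and each mark serves an access at a node no later than its own. Since the marks at $i$ have measure $y_{ji}$, this proves (b).

Set $d_0=d_s$, so that the bound $2d_t+d_{t-1}$ also holds for $t=1$. By convexity,
$$\sum_{t=1}^s\phi(2d_t+d_{t-1})\le\sum_{t=1}^s\Big(\tfrac23\phi(3d_t)+\tfrac13\phi(3d_{t-1})\Big)=\sum_{t=1}^s\phi(3d_t).$$
Integrating over the marked records gives (a). ∎

**THEOREM 1:** For every plan there is a routed layout with $x'=x$ and $\ell'=\ell$ that satisfies (3) for all nodes $j$ and all nondecreasing convex $\phi$. For rational data it can be computed in polynomial time. The statement is false if 3 is replaced by any smaller constant.

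**PROOF:** Suppose $\ell$ lay outside the convex hull of the vectors $\ell^\pi$. Then some $p$ would satisfy $p\cdot\ell^\pi>p\cdot\ell$ for every $\pi$. Sorting the nodes by $p$ contradicts Lemma 1(b).

All load vectors have coordinate sum $\lambda$. By Carathéodory's theorem, $\ell$ is therefore a convex combination of at most $N$ of them. Use the coefficients as block sizes. Both $x'=x$ and (3) are preserved by averaging.

For one order, each selection splits at most one interval of records, and marking and repair need polynomially many further cuts. All endpoints can be taken to be multiples of $1/K$, where $K$ is a common denominator of the plan. Sorting by $p$ thus gives a polynomial-time separation oracle for the infeasible system $p\cdot(\ell^\pi-\ell)\ge1$ for all $\pi$. The ellipsoid method [9] finds an infeasible subsystem of polynomial size. By Farkas' lemma, $\ell$ is a convex combination of the corresponding vectors, and linear programming finds a basic such combination.

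For the last claim, take a ring of six nodes with unit links. Even nodes have $x_i=1/2$ and odd nodes have $x_i=0$. Each odd node plans to read half of the file from each neighbor. Any layout with this storage averages $3/2$ copies, so a set of records of positive measure has a single copy. The odd node opposite that copy reads it at distance 3. For $1\le\gamma<3$, the function $\phi(t)=\max(t-\gamma,0)$ then violates (3) with $\gamma$ in place of 3. ∎

The feedback rule of section 4.3 also follows from Lemma 1(b). Let $e$ be the sum of $\ell^\pi-\ell$ over the blocks so far. The next order is sorted by $e$, so $e\cdot(\ell^\pi-\ell)\le0$. Hence $\|e\|^2$ grows by at most $\|\ell^\pi-\ell\|^2\le2\lambda^2$ per block, and $\|e\|/T\le\lambda\sqrt{2/T}$ after $T$ blocks.

We now turn to the deletion rule. The next lemma describes the branching process that dominates its cascade. Throughout, $\beta=1+\epsilon$.

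**LEMMA 2:** Fix $r\in[0,1)$ and put $u=\ln\frac{\beta}{\beta-r}$. Let $s_1,\dots,s_n$ be the terms that precede the first term $\ge r$ in a sequence of independent uniform variables on $[0,\beta)$. For $0\le t\le n$, let $R_t$ count the indices $h\le t$ with $s_h=\max(s_h,\dots,s_t)$, so that $R_0=0$. Put $Z=\sum_{t=0}^n2^{R_t}$. Then $\mathbb EZ\le e^{2u}$, and for each integer $q\ge1$,
$$\mathbb EZ^q=O_q\big((1+u)e^{2^qu}\big).$$

**PROOF:** The word $s_1\cdots s_n$ has density $\beta^{-n}(1-r/\beta)$. It is empty with probability $e^{-u}$, and then $Z=1$.

Otherwise split it at its maximum $m$ into a left word and a right word. Prefixes that end before the maximum contribute $Z(\text{left})$. Each longer prefix counts the maximum and no earlier term, so these prefixes contribute $2Z(\text{right})$. The density factors as
$$\frac{\beta-r}{(\beta-m)^2}\cdot\beta^{-|\text{left}|}\Big(1-\frac m\beta\Big)\cdot\beta^{-|\text{right}|}\Big(1-\frac m\beta\Big).$$
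Thus $v=\ln\frac\beta{\beta-m}$ has density $e^{v-u}$ on $[0,u)$. Given $v$, the two words are independent, with the same law as the original word at parameter $v$.

Define $m_0=1$ and, for $q\ge1$,
$$m_q(u)=e^{-u}+\int_0^ue^{v-u}\sum_{a=0}^q\binom qa2^am_a(v)\,m_{q-a}(v)\,dv.$$
Induction on $L$ shows that $\mathbb E[Z^q;\,n<L]\le m_q(u)$ for all $q$ and $u$. Hence $\mathbb EZ^q\le m_q(u)$. Differentiating gives
$$m_q'=2^qm_q+\sum_{0<a<q}\binom qa2^am_am_{q-a},\qquad m_q(0)=1.$$
So $m_1=e^{2u}$ and $m_2=(1+4u)e^{4u}$. For $q\ge3$ and $0<a<q$ we have $2^a+2^{q-a}<2^q$, and induction on $q$ gives $m_q=O_q(e^{2^qu})$. ∎

**THEOREM 2:** Let $0<\epsilon\le1$. Applied to any routed layout, the rule of section 5.1 only deletes copies. Under nearest-copy access its output satisfies $\ell'_i\le(1+\epsilon)\ell_i$ for all $i$, and
$$C_1'\le\Big(1+\frac1\epsilon\Big)C_1,\qquad C_q'\le O_q\Big(\epsilon^{-(2^q-1)}\ln^q\frac2\epsilon\Big)\,C_q\quad\text{for every integer } q\ge2.$$

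**PROOF:** Only the cost bounds need proof. They add over fragments, so we may treat one fragment as the whole file. Let $S(r)$ be the output copy set of record $r$. Let $\sigma_r(j)$ be the member of $S(r)$ used by $j$, and $D_j(r)$ its distance from $j$. Nodes with $\ell_i=0$ have zero quota and hold nothing.

*(i) Tracing the cascade.* We define a random chain. Choose $J_0=j$ with probability $\lambda_j/\lambda$. Given $J_t=j$, choose $I_t=i$ with probability $y_{ji}$, and put $O_t=c_{J_tI_t}$.

Next choose a uniformly random point of the quota of $I_t$. If that point is unused, stop. Otherwise it was used by an access of some node $J_{t+1}$ to some record $s_{t+1}$. Formally, given $I_t=i$, the pair $(J_{t+1},s_{t+1})=(j,s)$ has density
$$\frac{\lambda_j\,\mathbf 1[\sigma_s(j)=i]}{\beta\ell_i},\qquad 0\le s<1.$$

If $J_t$ has law $\lambda_j/\lambda$, then $I_t$ has law $\ell_i/\lambda$. Summing over $i$, the pair $(J_{t+1},s_{t+1})$ then has density $\lambda_j/(\beta\lambda)$. By induction, $(s_1,\dots,s_t,J_t)$ has density $\beta^{-t}\lambda_j/\lambda$. It follows that
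$$\mathbb E[O_t^q\mid s_1,\dots,s_t]=C_q/\lambda. \tag{4}$$
Fix $r$. The same formula shows that the initial run $s_1,\dots,s_n$ of records below $r$ has the law described in Lemma 2.

*(ii) A pathwise bound.* If $I_t\in S(s)$, then $D_{J_t}(s)\le O_t$. Otherwise $I_t$ exhausted its quota on records below $s$, so the chain continues with $s_{t+1}<s$. Follow the path from $J_t$ to $I_t$, then to $J_{t+1}$, and then to its copy of record $s$. In either case,
$$D_{J_t}(s)\le O_t+\mathbf 1[s_{t+1}<s]\big(D_{J_{t+1}}(s_{t+1})+D_{J_{t+1}}(s)\big),$$
where the indicator is zero if the chain stops.

Expand this repeatedly, starting from $D_{J_0}(r)$. A term at depth $t$ is determined by the steps $h\le t$ at which its argument is replaced by $s_h$. After such a replacement, the term reaches depth $t$ only if $s_{h+1},\dots,s_t$ are all below $s_h$. So there are at most $W_t=2^{R_t}$ terms at depth $t$, and
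$$D_{J_0}(r)\le\sum_{t=0}^nW_tO_t. \tag{5}$$

*(iii) The mean.* Both $W_t$ and the event $n\ge t$ depend only on $s_1,\dots,s_t$. By (4), (5) and Lemma 2,
$$C_1'\le C_1\int_0^1\frac{\beta^2}{(\beta-r)^2}\,dr=\frac\beta\epsilon\,C_1.$$

*(iv) Higher moments.* The variable $O_t$ may be correlated with later records of the chain. We therefore apply Hölder's inequality with weights that use only earlier ones. Put $Z_t=W_0+\dots+W_t$ and $\eta=1/(q(1+u))$. Comparison with an integral gives $\sum_tW_tZ_t^{-1-\eta}\le1+1/\eta$. Hence
$$\Big(\sum_tW_tO_t\Big)^q\le(1+1/\eta)^{q-1}\sum_tW_tZ_t^{(1+\eta)(q-1)}O_t^q.$$
Take expectations using (4), and then bound $Z_t$ by $Z$. With $\delta=\eta(q-1)<1/(1+u)$, this yields
$$\lambda\,\mathbb ED_{J_0}(r)^q\le(1+1/\eta)^{q-1}C_q\,\mathbb EZ^{q+\delta}.$$
Since $Z\ge1$, Hölder's inequality and Lemma 2 give
$$\mathbb EZ^{q+\delta}\le\mathbb EZ^q\,\big(\mathbb EZ^{q+1}\big)^{1/(1+u)}=O_q\big((1+u)e^{2^qu}\big).$$
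Thus $\lambda\,\mathbb ED_{J_0}(r)^q=O_q\big((1+u)^qe^{2^qu}\big)C_q$. Integrate over $r$, using $dr=\beta e^{-u}du$ and $u\le\ln(1+1/\epsilon)$. ∎

In all the examples that follow, the input has the same form. Every node holds the whole file and serves itself, except for one node of which the accesses are sent to an adjacent node $0$ at distance 1.

**THEOREM 3:** For each $\epsilon>0$ there are tree networks on which the deletion rule has $C_q'/C_q$ arbitrarily close to
$$\frac{\beta}{2^q-1}\Big((\beta/\epsilon)^{2^q-1}-1\Big).$$
For $q=1$ this equals $1+1/\epsilon$.

**PROOF:** The nodes are $0$ and the subsets $A$ of $\{1,\dots,n\}$. The empty set is joined to $0$ by a unit link and sends its accesses there. Each $A$ has a child $A\cup\{t\}$ for every $t>\max A$, joined to it by a link of length $2^{|A|}$. Node $0$ has rate zero and $A$ has rate $a^{|A|}$, where $(1+a)^n=\beta/\epsilon$. Ties are broken in favor of a node's own children, in increasing order of $t$. Note that $C_q=1$.

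We claim that all nodes with maximum element $t$ become inactive at a common record $\tau_t$, where $\tau_0=0$. Suppose this holds up to $t-1$. Every active node is then at distance at least $2^{|A|}$ from an inactive node $A$, so $A$ uses its child $A\cup\{t\}$. That child also serves itself, and reaches its quota when
$$a\tau_t+(\tau_t-\tau_{t-1})=\beta a.$$
Hence $\beta-\tau_t=\beta(1+a)^{-t}$, and $\tau_n=1$.

On $[\tau_{t-1},\tau_t)$ the cost per record is $\sum_{A\subseteq\{1,\dots,t-1\}}(2^qa)^{|A|}=(1+2^qa)^{t-1}$. Summing the geometric series,
$$C_q'=\frac\beta{2^q-1}\left(\Big(\frac{1+2^qa}{1+a}\Big)^n-1\right).$$
Now let $n\to\infty$. ∎

To bound all layouts we use prices as a certificate. Write $\sigma_S(j)$ for the member of $S$ that $j$ ranks first.

**LEMMA 3:** In an input of the above form, let node 1 be the node that sends its accesses to node 0. Suppose that prices $p\ge0$, with $p_0=0$, satisfy
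$$\sum_j\lambda_j\big(c_{j\sigma_S(j)}^q+p_{\sigma_S(j)}-p_j\big)\ge-\xi\quad\text{for every nonempty } S. \tag{6}$$
Then every nearest-copy layout with $\ell'\le(1+\epsilon)\ell$ satisfies
$$C_q'\ge\lambda_1p_1-\epsilon\sum_j\lambda_jp_j-\xi,$$
whereas $C_q=\lambda_1$.

**PROOF:** Averaging (6) over the records gives $C_q'+p\cdot\ell'\ge\sum_j\lambda_jp_j-\xi$. On the other hand, $p\cdot\ell'\le(1+\epsilon)\big(\sum_j\lambda_jp_j-\lambda_1p_1\big)$. Subtract. ∎

**THEOREM 4:** For each integer $q\ge1$ and all sufficiently small $\epsilon$, there are inputs for which every nearest-copy layout with $\ell'\le(1+\epsilon)\ell$, whatever its storage, satisfies:

(a) $C_q'/C_q=\Omega(\epsilon^{-1/8})$, on a line;

(b) $C_q'/C_q=\Omega_q(\epsilon^{-2^q/12})$, on a binary tree, provided $q\ge6$.

With Theorem 2, the best possible exponent is therefore $\Theta(2^q)$.

**PROOF:** *(a) The line.* Take nodes $0,\dots,X$ with unit links, where $X+1=\lfloor\epsilon^{-1/4}\rfloor$. Ties are broken to the right. Put
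$$\lambda_j=(j+1)^{7/2}-j^{7/2},\qquad p_j=M\sum_{t=1}^jt^{-1/2},\qquad M=\sqrt X/4.$$
We verify (6) with $\xi=0$. Nodes to the left of all of $S$ move to higher prices, so their terms are nonnegative.

Next let $v<w$ be consecutive members of $S$, with $n=w-v\ge2$. The nodes between them go right exactly from $m=\lceil(v+w)/2\rceil$ onward. The net rightward traffic on the link $(t-1,t)$ is $t^{7/2}-m^{7/2}$. Their total change in price is therefore
$$M\sum_{t=v+1}^wt^{-1/2}\big(t^{7/2}-m^{7/2}\big). \tag{7}$$
Put $\bar t=(v+w+1)/2\ge m$ and $h=n/(2\bar t)<1$. Then
$$\sum_t t^3=n\bar t^{\,3}\Big(1+\frac{n^2-1}{4\bar t^{\,2}}\Big)\ge n\bar t^{\,3}\big(1+\tfrac34h^2\big).$$
By convexity, $\sum_t t^{-1/2}$ is at most the integral over $[\bar t-n/2,\ \bar t+n/2]$. That is,
$$\sum_t t^{-1/2}\le\frac{2n\,\bar t^{-1/2}}{\sqrt{1+h}+\sqrt{1-h}}\le\frac{n\,\bar t^{-1/2}}{\sqrt{1-h^2/2}}\le n\,\bar t^{-1/2}\big(1+\tfrac12h^2\big).$$
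Hence (7) is nonnegative.

Finally let $v=\max S$. For $j>v$, concavity gives $p_j-p_v\le(j-v)p_j/j\le2M(j-v)/\sqrt j$. On $1\le j\le X$ the weights $\lambda_j\max(j-v,0)$ are nondecreasing, while $j^{-1/2}$ decreases and has mean at most $2/\sqrt X$. Chebyshev's sum inequality gives
$$\sum_{j>v}\lambda_j(p_j-p_v)\le\sum_{j>v}\lambda_j(j-v)\le\sum_{j>v}\lambda_j(j-v)^q.$$
This proves (6).

We have $p_1=M$, $\lambda_1>10$ and $\sum_j\lambda_jp_j\le2M(X+1)^4\le2M/\epsilon$. Lemma 3 now gives $C_q'/C_q\ge4M/5$.

*(b) The tree.* Put $\theta=2^{q-1}-1\ge31$. Each node $j\ne0$ has a link of length $H_j$ to its parent, and an integer level $\kappa_j$ satisfying $(1+\theta)p_j=2^{\kappa_j}H_j^q$. Write $\omega_j=\lambda_jp_j$.

Node 0 has rate and price zero. Its only child is node 1, with $H_1=\lambda_1=1$ and level $\kappa\ge1$. Nodes of level 0 are leaves. Every other node $j\neq0$ has two children, both of price $(1+\theta)p_j$:

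- a *near* child, with link $H_j$, rate $\lambda_j/(\theta(1+\theta))$, level $\kappa_j+q-1$ and $\omega=\omega_j/\theta$;
- a *far* child, with link $2H_j$, rate $\lambda_j/(1+\theta)$, level $\kappa_j-1$ and $\omega=\omega_j$.

Cut the tree at a large depth $L$. Ties are broken in favor of descendants.

Fix $S$. Let $E_j$ be the sum of the terms of (6) over the subtree of $j$, plus a bonus $(1+\theta)\omega_i$ for each node $i$ of that subtree at depth $L$. We prove two statements by induction from the leaves:

1. $E_j\ge0$.
2. $E_j\ge\theta\omega_j$, provided that $j\notin S$ and all members of $S$ outside its subtree are at distance at least $2H_j$ from $j$.

If $j\in S$, its own term is zero and both statements follow. So let $j\notin S$. Its own term is always at least $-\omega_j$, so the bonus settles the case of depth $L$. At level 0, its own term is at least $\lambda_j(H_j^q-p_j)=\theta\omega_j$. If $j$ is served by a descendant, its own term is again at least $\theta\omega_j$, because of the descendant's price.

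In the remaining case $j$ is served from outside its subtree, at a distance $d\ge H_j$. No member of $S$ is nearer to $j$ than $d$, and no descendant within distance $d$ belongs to $S$. The near child therefore meets the hypothesis of statement 2 and contributes at least $\omega_j$, which proves statement 1. Under the hypothesis of statement 2 we have $d\ge2H_j$. The far child then meets that hypothesis too, and contributes a further $\theta\omega_j$.

Since $E_1\ge0$, inequality (6) holds with $\xi$ equal to the total bonus.

It remains to bound $\sum_j\omega_j$ and $\xi$. Put $z=1+4/\theta$. Then $z^{q-1}\le e^{20/31}<2$ and $1/z\le1-3/\theta$, so
$$z^{q-1}/\theta+1/z\le1-1/\theta.$$
The sum of $\omega_jz^{\kappa_j}$ over a generation thus shrinks by a factor of at most $1-1/\theta$ at each step. Consequently $\sum_j\omega_j\le\theta z^\kappa p_1$, and $\xi\to0$ as $L\to\infty$.

Choose $\kappa$ maximal subject to $\epsilon\theta z^\kappa\le1/2$, and then choose $L$ large. Lemma 3 gives
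$$\frac{C_q'}{C_q}\ge\frac{p_1}3=\frac{2^\kappa}{3(1+\theta)}=\Omega_q\big(\epsilon^{-\ln2/\ln z}\big).$$
Finally, $\ln2/\ln z\ge\theta\ln2/4\ge2^q/12$. ∎

Our last theorem applies these results to the cost (2).

**THEOREM 5:** Let a plan have cost $V$ and largest utilization $\rho=\max_ia_i/\mu_i<1$. Then there is a routed layout of cost at most $3V$, and a nearest-copy layout of cost at most $3V(2-\rho)/(1-\rho)$. Neither stores more than the plan at any node. If the plan minimizes (2) subject to (1), then no routed layout costs less than $V$.

**PROOF:** The layout of Theorem 1 leaves every term of (2) unchanged except $C_1$, which at most triples.

Apply Theorem 2 to this layout with $\epsilon=1-\rho$. Storage does not increase, and $C_1$ grows by a further factor of at most $1+1/\epsilon=(2-\rho)/(1-\rho)$. Also $a_i'\le\beta a_i$ and $1-\beta\rho=(1-\rho)^2>0$. Each delay term therefore grows by a factor of at most
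$$\frac{\beta(1-\rho)}{1-\beta\rho}=\frac{2-\rho}{1-\rho}.$$
The last claim holds because every routed layout defines a plan of the same cost. ∎
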